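# The Adaptive Complexity of Mean-Field Langevin Sampling near the Log-Sobolev Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Okamoto, Zhou and Suzuki showed that mean-field Langevin dynamics (MFLD) can be run in $O(\log(d/\varepsilon^2))$ parallel rounds under a log-Sobolev inequality for the stationary distribution alone. They require its constant $\alpha$ to exceed $(6/\sqrt5)L_1$, where $L_1$ is the Wasserstein Lipschitz constant of the drift. We determine the cost of letting $L_1$ approach $\alpha$. For functionals that need not be linearly convex, with spatial smoothness $L_2$ between $2\alpha$ and $O(\alpha)$ and initial KL divergence at most $d$, the optimal number of rounds is

$$\Theta\Big(\frac{\alpha}{\alpha-L_1}\log\frac d{\varepsilon^2}\Big).$$

This holds in large dimension for $L_1\le(1-d^{-1/10})\alpha$, inverse-polynomial accuracy, and a sufficiently large polynomial number of queries per round. The lower bound rules out Nesterov-type acceleration in the gap $\alpha-L_1$, even when every proximal Gibbs distribution is strongly log-concave with condition number at most 3. The finite-particle parallel Picard method attains it. For fixed $0<\tau\le1/4$, $L_1=(1+\tau)\alpha$ and $L_2=O(\alpha/\tau)$, we also construct linearly convex functionals that require $e^{\Omega(d)}$ queries.

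## 1 Introduction

Mean-field models of neural network training lead to the minimization of $\mathcal L(\mu)=F(\mu)+\mathrm{Ent}(\mu)$ over probability measures on $\mathbb R^d$. The Wasserstein gradient flow of $\mathcal L$ is the *mean-field Langevin dynamics*

$$\mathrm dX_t=-b_{\mu_t}(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad b_\mu=\nabla\frac{\delta F(\mu)}{\delta\mu},\qquad \mu_t=\mathrm{Law}(X_t).$$

Its standard theory assumes that $F$ is linearly convex and that all proximal Gibbs distributions satisfy a log-Sobolev inequality (LSI) [NWS22, Chi22].

Okamoto, Zhou and Suzuki [OZS26] asked how many sequential rounds of queries to $(\mu,x)\mapsto b_\mu(x)$ are needed to sample the stationary distribution $\pi^*$. Their Theorem 3.2 assumes an LSI only for $\pi^*$, and its proof does not use convexity of $F$. In exchange it needs the *strong LSI* condition $\alpha>(6/\sqrt5)L_1$. It gives logarithmically many rounds for an infinite-particle method that queries the exact laws of its own iterates.

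In continuous time, the entropy decays at a rate proportional to the relative gap

$$\gamma=1-L_1/\alpha$$

whenever $\gamma>0$ [MR24, §2.2]. Following the flow therefore suggests about $\gamma^{-1}\log d$ rounds. One might expect a better algorithm. For example, let $F(\mu)=\frac\alpha2\int\|x\|^2\mathrm d\mu+f(\int x\,\mathrm d\mu)$ with $\|\nabla^2f\|\le L_1$. Then $\pi^*$ is Gaussian, and its mean minimizes a strongly convex function with condition number at most $2/\gamma$. Accelerated gradient descent [Nes83] finds it in $\tilde O(\gamma^{-1/2})$ rounds. Since MFLD is always a gradient flow, we ask:

*How many rounds are necessary as $L_1$ approaches $\alpha$, and can the slowdown be reduced by acceleration or by more parallelism?*

### 1.1 Our Contributions

**Lower bounds.** Our main result, Theorem 3.1, shows that $\Omega(\gamma^{-1}\log d)$ rounds are necessary when $L_2=2\alpha$ and $\gamma$ lies between $d^{-1/10}$ and a small constant. The algorithm may be randomized, query arbitrary measures, and receive $\exp(d^{1/7})$ exact answers per round. The construction uses functionals that are not required to be linearly convex. As a complement, Theorem 3.4 shows that the constant $6/\sqrt5$ cannot be replaced by a number below 1, even for linearly convex $F$, if $L_2/\alpha$ may be an arbitrary constant.

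**A matching finite-particle guarantee.** Theorem 4.1 shows that the finite-particle method of [OZS26] needs $O(\frac{L_2}{\alpha-L_1}\log\frac{2d}{\varepsilon^2})$ rounds for every $L_1<\alpha$, when the initial KL divergence is at most $d$. It uses polynomially many particles and assumes neither convexity nor a defective LSI. Together with the known bound for linear $F$ [Dog26], these results give the complexity stated in the abstract (Corollary 4.2).

**Table 1:** Rounds needed for KL error $\varepsilon^2\le1$, with $2\alpha\le L_2=O(\alpha)$, initial KL divergence $O(d)$, and no convexity requirement. Here $\gamma_0$ is an absolute constant and $s\in(0,1)$ is fixed.

| Reference | Regime | Rounds | Queries per round |
|---|---|---|---|
| [OZS26], infinite-particle | $L_1<\frac{\sqrt5}6\alpha$ | $O(\log\frac d{\varepsilon^2})$ | $\tilde O(d/\varepsilon^2)$, at exact laws |
| [Dog26] | $L_1=0$ | $\Omega(\log d)$ | at most $\exp(d^{s})$ |
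| Theorem 3.1 | $d^{-1/10}\le\gamma\le\gamma_0$ | $\Omega(\gamma^{-1}\log d)$ | at most $\exp(d^{1/7})$ |
| Theorem 4.1, finite-particle | $\gamma>0$ | $O(\gamma^{-1}\log\frac d{\varepsilon^2})$ | $\mathrm{poly}(d,1/\gamma,1/\varepsilon)$ |

### 1.2 Relation to Prior Work

**Prior work on MFLD.** The continuous-time entropy computation behind Theorem 4.1 appears in [MR24, §2.2]. The parallel schedule and the recursion for its error come from [ZS25, OZS26]. We add a particle estimate that preserves the constant $L_1$, using a replacement argument in the spirit of [JT21]. Monmarché [Mon26] proves continuous-time acceleration for displacement-convex free energies, a property that the strong LSI does not impose.

**Prior work on lower bounds.** The closest sampling result is Dogariu's $\Omega(\log d)$ round bound for well-conditioned log-concave targets [Dog26]. Zhou and Suzuki [ZSu26] prove an $\Omega(L_2/\alpha)$ query bound under an LSI. Both concern linear $F$, and neither gives a dependence on $\gamma$ when $L_2=2\alpha$.

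Shift operators are the standard hard instances for fixed points of contractions [PR22], but they are not gradients. Our main construction realizes a shift inside a Wasserstein gradient, with bounded spatial Hessian and no loss in the contraction constant. We then apply the zero-chain, random rotation and soft projection method of [CDHS20]. See [Nem94, DG19] for earlier parallel lower bounds.

## 2 Preliminaries

### 2.1 MFLD and Its Stationary Distribution

We follow the notation of [OZS26], at temperature 1. The proximal Gibbs distribution is $\pi[\mu]\propto\exp(-\frac{\delta F(\mu)}{\delta\mu})$, and $\pi^*\in\mathcal P_2(\mathbb R^d)$ is *stationary* if $\pi^*=\pi[\pi^*]$. A measure $\pi$ satisfies $\mathrm{LSI}(\alpha)$ if $\mathsf{KL}(\mu\|\pi)\le\frac1{2\alpha}\mathsf{FI}(\mu\|\pi)$ for all $\mu$, where $\mathsf{FI}(\mu\|\pi)=\mathbb E_\mu\|\nabla\log\frac\mu\pi\|^2$. We write $\rho_{\mathbf x}$ for the empirical measure of $\mathbf x\in(\mathbb R^d)^P$. Matrix norms are operator norms.

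### 2.2 Assumptions

**Definition 2.1.** For $L_2\ge\alpha>0$ and $L_1\ge0$, the class $\mathcal F_d(\alpha,L_1,L_2)$ consists of the functionals on $\mathcal P_2(\mathbb R^d)$ whose first variation is smooth in $x$ and which satisfy the following conditions.

- **(A1)** $\|b_\mu(x)-b_\nu(y)\|\le L_1W_2(\mu,\nu)+L_2\|x-y\|$ for all $\mu,\nu,x,y$.
- **(A2)** There is a unique stationary distribution $\pi^*$, and it satisfies $\mathrm{LSI}(\alpha)$.
- **(A3)** $\mathsf{KL}(\mu^0\|\pi^*)\le d$, where $\mu^0=\mathcal N(0,\alpha^{-1}I)$.

Condition (A1) is Assumption 2.1 of [OZS26], and (A3) normalizes their $O(d)$ initialization. Rescaling $\mathbb R^d$ multiplies $\alpha,L_1,L_2$ by a common factor, so each proof may fix a convenient $\alpha$.

### 2.3 Concepts for Complexity Analysis

An *algorithm* knows $d,\alpha,L_1,L_2$ and has a random seed. In each round it submits pairs $(\mu,x)\in\mathcal P_2(\mathbb R^d)\times\mathbb R^d$, chosen measurably from the seed and earlier answers, and receives the vectors $b_\mu(x)$. It finally outputs a point, whose law we denote by $\hat\mu$. Computation is unrestricted.

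The *width* is the largest number of queries in a round. The *adaptive complexity* at a given width is the least number of rounds with which one algorithm achieves $\mathsf{KL}(\hat\mu\|\pi^*)\le\varepsilon^2$ on the whole class. The exact law of an iterate is generally not determined by finitely many answers. A matching upper bound in this model therefore cannot rely on the infinite-particle method.

## 3 Lower Bounds for Parallel MFLD

Complete proofs for this section are in Appendix B.

### 3.1 Below the Threshold: $\Omega(\gamma^{-1}\log d)$ Adaptive Complexity

**Theorem 3.1.** There are absolute constants $c,\gamma_0,d_0>0$ with the following property. Let $d\ge d_0$, $d^{-1/10}\le\gamma\le\gamma_0$ and $\alpha>0$. For every algorithm with at most $c\gamma^{-1}\log d$ rounds and width at most $\exp(d^{1/7})$, there is $F\in\mathcal F_d(\alpha,(1-\gamma)\alpha,2\alpha)$ such that

$$\mathsf{TV}(\hat\mu,\pi^*)\ge0.9\qquad\text{and}\qquad\mathcal L(\hat\mu)-\mathcal L(\pi^*)>1.$$

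For this $F$, the measure $\pi^*$ is $\alpha$-strongly log-concave and is the unique minimizer of $\mathcal L$. Every $\pi[\mu]$ is strongly log-concave with condition number at most 3.

The theorem rests on a construction in a smaller dimension $n$. Call $(\mu,z)\in\mathcal P_2(\mathbb R^n)\times\mathbb R^n$ *$k$-silent* if

$$|z_j|\le\tfrac16\quad\text{and}\quad\int y_j^2\,\mathrm d\mu(y)\le\tfrac1{36}\qquad\text{for all }j>k.$$

Let $p_k$ set the coordinates after the $k$-th to zero.

**Proposition 3.2 (A contractive mean-field zero-chain).** There are absolute constants $C_0\ge1$ and $\gamma_0\in(0,\frac1{10}]$ such that the following holds. Let $0<\gamma\le\gamma_0$, $n\ge3$ and $\Theta=C_0\gamma^{-1}e^{C_0\gamma n}$. There exist $\theta\in[3,\Theta]^n$ and a functional $f$ on $\mathcal P_2(\mathbb R^n)$ whose drift $D(\mu,z)=\nabla\frac{\delta f(\mu)}{\delta\mu}(z)$ is smooth in $z$ and satisfies:

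- **(a)** $\|D(\mu,z)-D(\nu,z)\|\le(1-2\gamma)W_1(\mu,\nu)$, and $D(\delta_\theta,z)=-\theta$ for all $z$.
- **(b)** $\|\nabla_zD(\mu,z)\|\le\min\{\frac14,W_1(\mu,\delta_\theta)\}$, and $\|D(\mu,z)\|\le4\Theta\sqrt n+\frac1{20}W_2(\mu,\delta_0)$.
- **(c)** If $k\ge0$ and $(\mu,z)$ is $k$-silent, then $D(\mu,z)=p_{k+2}D((p_{k+2})_\#\mu,\,p_{k+2}z)$.

**Proof sketch.** We want the interaction at a point $z$ to respond to mass at $y$ through a lazy forward shift of the coordinates. Its damped fixed point $\theta$ then decays by a factor $1-O(\gamma)$ per coordinate. Symmetry of the second variation forces a backward shift when $z$ and $y$ are exchanged. We therefore use the forward shift where $y$ is locally much larger than $z$, and the backward shift in the opposite case.

The two shifts can collide in one row or column, which would raise the Lipschitz constant. A collision forces three consecutive coordinates of $z+2y$ or $2z+y$ to be far from constant. We absorb it with a convex penalty that vanishes on nearly constant positive triples, and hence along $\theta$. Finally, we switch off each local term when the corresponding moments of $\mu$ are small. This prevents the tails of a queried measure from revealing later coordinates.

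**Remark 3.3 (Comparison with [OZS26]).** The classes grow with $L_1$. Thus polynomial width and polylogarithmically many rounds are possible on $\mathcal F_d(\alpha,L_1,2\alpha)$ only if $\gamma\ge1/\mathrm{polylog}(d)$. At $L_1=\alpha$, at least $\Omega(d^{1/10}\log d)$ rounds are needed.

### 3.2 Above the Threshold: Linearly Convex Functionals

**Theorem 3.4.** There are absolute constants $c,C>0$ such that the following holds for $\alpha>0$, $0<\tau\le\frac14$ and $\tau^4d\ge C$. For every algorithm with at most $\exp(c\tau^4d)$ queries in total, there is a linearly convex $F\in\mathcal F_d(\alpha,(1+\tau)\alpha,C\alpha/\tau)$ with $\mathsf{TV}(\hat\mu,\pi^*)\ge0.9$.

## 4 Optimality of the Parallel Picard Method for Finite-Particle MFLD

Complete proofs for this section are in Appendix C.

### 4.1 The Algorithm

We recall Algorithm 2′ of [OZS26]. Put $\mathbf b(\mathbf x)=(b_{\rho_{\mathbf x}}(x^{(p)}))_{p\le P}$ and $t_{n,m}=nh+mh/M$. Draw $\mathbf x_{\rm init}\sim(\mu^0)^{\otimes P}$ and set $\mathbf x^0_{n,m}=\mathbf x^j_{0,0}=\mathbf x_{\rm init}$. For $0\le n<N$, $1\le j\le J$ and $1\le m\le M$, compute

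$$\mathbf x^j_{n,m}=\mathbf x^j_{n,0}-\frac hM\sum_{m'<m}\mathbf b(\mathbf x^{j-1}_{n,m'})+\sqrt2\,(B_{t_{n,m}}-B_{t_{n,0}}),\qquad\mathbf x^j_{n+1,0}=\mathbf x^j_{n,M}.\tag{1}$$

Blocks with equal $n+j$ are computed together. This takes $N+J-1$ rounds of width at most $NMP$. We output the first particle of $\mathbf x^J_{N,0}$.

### 4.2 Analysis up to the Threshold

**Theorem 4.1.** Let $L_1<\alpha\le L_2$ and $0<\varepsilon\le1$. There are parameters

$$h=\frac1{20L_2},\qquad N,J=O\Big(\frac{L_2}{\alpha-L_1}\log\frac{2d}{\varepsilon^2}\Big),\qquad M,P=\mathrm{poly}\Big(d,\frac{L_2}\alpha,\frac1\gamma,\frac1\varepsilon\Big)$$

for which (1) achieves $\mathsf{KL}(\hat\mu\|\pi^*)\le\varepsilon^2$ for every $F\in\mathcal F_d(\alpha,L_1,L_2)$.

**Proof sketch.** We track the KL divergence to $(\pi^*)^{\otimes P}$. An empirical measure with polynomially many atoms can be far from $\pi^*$ in $W_2$, so a direct use of (A1) is too weak. However, (A1) shows that sampling changes the expected *value* of $F$ by only $O(d/\sqrt P)$. Finite differences transfer this estimate to the drift.

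**Corollary 4.2.** Fix $a\ge2$. There is $C(a)$ such that the following holds for all sufficiently large $d$. If

$$2\alpha\le L_2\le a\alpha,\qquad0\le L_1\le(1-d^{-1/10})\alpha,\qquad d^{-a}\le\varepsilon\le1,$$

then at every width between $d^{C(a)}$ and $\exp(d^{1/7})$, the adaptive complexity of $\mathcal F_d(\alpha,L_1,L_2)$ is $\Theta_a\big(\frac\alpha{\alpha-L_1}\log\frac d{\varepsilon^2}\big)$.

**Remark 4.3 (Comparison with [OZS26]).** Their finite-particle Theorem 4.3 assumes linear convexity, conditional LSIs and a Bregman divergence bound, and it controls the loss. Theorem 4.1 replaces these assumptions by an LSI for $\pi^*$ with $\alpha>L_1$, and it controls the law of one particle. It requires a much larger polynomial number of particles.

## 5 Conclusion and Discussion

The constant in the strong LSI condition can be lowered from $6/\sqrt5$ to 1, and no smaller constant works for all values of $L_2/\alpha$. In the range of Corollary 4.2, approaching the threshold costs a factor of order $\alpha/(\alpha-L_1)$ in rounds, and the parallel Picard method is optimal up to constants.

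Three questions remain. First, Theorem 3.1 does not cover the linearly convex subclass, and Theorem 3.4 lets $L_2/\alpha$ grow near the threshold. Convexity may therefore help at a fixed value of $L_2/\alpha$. Second, we have not determined the joint dependence on $\gamma$ and a large $L_2/\alpha$. Third, our lower bound holds at constant accuracy. It matches $\log(d/\varepsilon^2)$ because $\varepsilon\ge d^{-a}$, and it does not address the additional cost of higher accuracy.

## A Useful Facts

For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma A.1** ([BGL14, OV00]). An $\alpha$-strongly log-concave measure satisfies $\mathrm{LSI}(\alpha)$. If $\pi$ satisfies $\mathrm{LSI}(\alpha)$, so do its tensor powers, and

$$W_2^2(\mu,\pi)\le\tfrac2\alpha\mathsf{KL}(\mu\|\pi)\le\alpha^{-2}\mathsf{FI}(\mu\|\pi).$$

Under $\pi$, an $\ell$-Lipschitz function has variance at most $\ell^2/\alpha$. It deviates from its mean by more than $s$ with probability at most $2e^{-\alpha s^2/(2\ell^2)}$.

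**Lemma A.2** ([CEL+22, BCE+22]; see Lemma B.1 and the proof of Lemma B.5 in [OZS26]). Let $\pi\propto e^{-V}$ on $\mathbb R^d$, with $\nabla V$ being $L$-Lipschitz. Then $\mathbb E_\mu\|\nabla V\|^2\le\mathsf{FI}(\mu\|\pi)+2dL$. If $x_t=x_0-tg_0+\sqrt2B_t$, with $B$ independent of the square-integrable pair $(x_0,g_0)$, then its law $\mu_t$ satisfies

$$\partial_t\mathsf{KL}(\mu_t\|\pi)=-\mathsf{FI}(\mu_t\|\pi)+\mathbb E\big\langle\nabla\log\tfrac{\mu_t}\pi(x_t),\,\nabla V(x_t)-g_0\big\rangle .$$

**Lemma A.3.** Suppose (A1) holds and a stationary distribution $\pi^*$ satisfies $\mathrm{LSI}(\alpha)$. If $L_1<\alpha$, or if $F$ is linearly convex, then $\pi^*$ is the only stationary distribution.

*Proof.* Let $\pi$ be stationary. Lemma A.1 gives $W_2(\pi,\pi^*)\le\alpha^{-1}\sup_x\|b_\pi(x)-b_{\pi^*}(x)\|\le\frac{L_1}\alpha W_2(\pi,\pi^*)$, which settles the first case. In the second case,

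$$\mathsf{KL}(\pi\|\pi^*)+\mathsf{KL}(\pi^*\|\pi)=-\int\Big(\frac{\delta F(\pi)}{\delta\mu}-\frac{\delta F(\pi^*)}{\delta\mu}\Big)\mathrm d(\pi-\pi^*)\le0.\qquad\square$$

## B Missing Proofs in Section 3

### B.1 Proof of Proposition 3.2

Fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,2]$ and $\sigma(3+t)+\sigma(3-t)=1$. Let $H(t)=\int_{-\infty}^t\sigma$ and $G(t)=\int_{-\infty}^tH$. Then $H(t)\ge t-3$, with equality for $t\ge4$. Put $\vartheta=1/2400$ and $K=7200$. Below, $C$ denotes constants that depend only on $\sigma$.

**The one-way link.** Let $r(a)=3+H(a)+H(-a)$. Then $r(a)\ge\max\{3,|a|\}$ and $|r'|\le1$. Define

$$w(a,b)=\sigma\Big(\frac b{Kr(a)}\Big)\in[0,1],\qquad\omega(a,b)=\int_0^a\!\!\int_0^bw(a',b')\,\mathrm db'\,\mathrm da'.$$

We have $\partial_a\omega=Kr(a)H(b/(Kr(a)))$, and

$$\begin{aligned}&w(a,b)>0\ \Longrightarrow\ b>\max\{2|a|,6K\},\\&\partial_a\omega(a,b)=b-9K\quad\text{for }|a|\le2,\ b\ge12K,\\&\partial_b\omega(a,b)=0\quad\text{for }b\le6K.\end{aligned}\tag{2}$$

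All second derivatives of $\omega$ are bounded. Indeed, $\partial_a\partial_b\omega=w$. With $t=b/(Kr(a))$, we have $\partial_a^2\omega=Kr'(a)(H(t)-t\sigma(t))$, and $|H(t)-t\sigma(t)|\le4$. In $\partial_b^2\omega=\int_0^a\partial_bw\,\mathrm da'$, the integrand vanishes unless $b/4<Kr(a')<b/2$. It is thus at most $C/b$ and supported on $|a'|\le b$. The mixed third derivatives $\partial_aw=-t\sigma'(t)r'/r$ and $\partial_bw=\sigma'(t)/(Kr)$ are also bounded.

**The penalty.** Write vectors of $\mathbb R^3$ as $Z=(Z_-,Z_0,Z_+)$. Let $\iota=(1,1,1)/\sqrt3$, and define

$$g(Z)=\|Z\|-(1+\vartheta)\langle Z,\iota\rangle,\qquad S=G\circ g .$$

The function $g$ is convex, positively homogeneous and 3-Lipschitz. Hence $S$ is convex. It vanishes with its gradient on $\{g\le2\}$, which contains a neighborhood of 0, so it is smooth. With $\hat Z=Z/\|Z\|$,

$$\nabla^2S=\sigma(g)\nabla g\nabla g^\top+\frac{H(g)}{\|Z\|}(I-\hat Z\hat Z^\top).\tag{3}$$

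Since $H(g)\le3\|Z\|$, and $\|Z\|\ge2/3$ on the support of $S$, its second and third derivatives are bounded.

**Lemma B.1 (Collisions activate the penalty).** There is an absolute $c_1>0$ such that, for $X,Y\in\mathbb R^3$ with $w(X_0,Y_-)>0$ and $w(Y_+,X_0)>0$,

$$\nabla^2S(X+2Y)+\nabla^2S(2X+Y)\succeq c_1I .$$

*Proof.* Let $Z^\perp$ be the component of $Z$ orthogonal to $\iota$, and let $t=\|X^\perp\|+\|Y^\perp\|$. By (2), $Y_->2X_0>4|Y_+|$ and $Y_->6K$. Therefore

$$\tfrac34Y_-\le Y_--Y_+\le\sqrt2\,\|Y^\perp\|.$$

It follows that $Y_-\le2t$, $|X_0|\le t$, $|Y_+|\le t/2$ and $t\ge3K$. Every vector $Z$ satisfies $\|Z\|\le2|Z_a|+3\|Z^\perp\|$ for each coordinate $a$. Thus $\|X\|+\|Y\|\le6t$.

Expressing $X$ and $Y$ through $X+2Y$ and $2X+Y$ gives $t\le\|(X+2Y)^\perp\|+\|(2X+Y)^\perp\|$. So one of these two vectors, call it $Z$, has $\|Z^\perp\|\ge t/2$ and $\|Z\|\le12t$. Then $\langle Z,\iota\rangle\le(1-\frac1{1152})\|Z\|$, and

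$$g(Z)\ge(\tfrac1{1152}-\vartheta)\|Z\|\ge\vartheta\|Z\|\ge\tfrac32K\vartheta>4 .$$

In particular $\sigma(g)=1$ and $H(g)\ge\vartheta\|Z\|/4$. Write $v=s\hat Z+v'$ with $v'\perp\hat Z$. By (3),

$$v^\top\nabla^2S(Z)v\ge\langle\nabla g,v\rangle^2+\tfrac\vartheta4\|v'\|^2.$$

Since $\langle\nabla g,\hat Z\rangle=g/\|Z\|\ge\vartheta$, we also have $\vartheta|s|\le|\langle\nabla g,v\rangle|+3\|v'\|$. Hence $\nabla^2S(Z)\succeq c_1I$. The other Hessian is positive semidefinite. $\square$

**The interaction.** Let $\beta\in(0,\frac14]$ be a small absolute constant, fixed below, and let $\eta=\beta\min\{1,2c_1\}$. Put $\tilde S(X,Y)=S(X+2Y)-S(X)-S(2Y)$, and define the symmetric function

$$\kappa(X,Y)=\eta\big[\omega(X_+,Y_0)+\omega(Y_+,X_0)\big]-\beta\big[\tilde S(X,Y)+\tilde S(Y,X)\big].$$

Its second derivatives and $\nabla_X^2\nabla_Y\kappa$ are bounded by $C\beta$. It vanishes if $X=0$ or $Y=0$, so

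$$\|\nabla_X\kappa(X,Y)\|\le C\beta\|Y\|,\qquad|\kappa(X,Y)|\le C\beta\|X\|\|Y\|.\tag{4}$$

For $2\le i\le n-1$, call $[i]=\{i-1,i,i+1\}$ a *window*, and write $z_{[i]}\in\mathbb R^3$ for the restriction of $z$. Let $\varphi_i(z)=(1+\|z_{[i]}\|^2)^{1/2}$, and set

$$m_j=\int y_j\,\mathrm d\mu,\qquad s_i=\int\varphi_i\,\mathrm d\mu,\qquad a_i=\frac12\iint\kappa(z_{[i]},y_{[i]})\,\mathrm d\mu(z)\,\mathrm d\mu(y).$$

Let $\chi(s)=\sigma(4s-4)$, which is 0 for $s\le3/2$ and 1 for $s\ge2$. Let $G_\Theta(t)=G(t)-G(t-\Theta)$, so that $0\le G_\Theta'\le\Theta$ and $0\le G_\Theta''\le1$. Define

$$\mathcal I(\mu)=(1-\eta)\sum_{j=1}^nG_\Theta(m_j)+\sum_{i=2}^{n-1}\chi(s_i)\,a_i .$$

With $v_i(z)=\int\nabla_z\kappa(z_{[i]},y_{[i]})\,\mathrm d\mu(y)$, the gradient of its first variation is

$$\Gamma(\mu,z)=(1-\eta)\sum_jG_\Theta'(m_j)e_j+\sum_i\big[\chi(s_i)v_i(z)+\chi'(s_i)a_i\nabla\varphi_i(z)\big].\tag{5}$$

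Each coordinate lies in at most three windows. Thus vectors $u_i$ and matrices $A_i$ supported on the windows $[i]$ satisfy $\|\sum u_i\|^2\le3\sum\|u_i\|^2$ and $\|\sum A_i\|\le3\max\|A_i\|$.

**Lemma B.2.** If $\beta$ is small enough, then $\|\Gamma(\mu,z)-\Gamma(\nu,z)\|\le W_1(\mu,\nu)$ for all $\mu,\nu,z$.

*Proof.* Couple $y^0\sim\mu$ and $y^1\sim\nu$, and let $\mu_t$ be the law of $y^t=(1-t)y^0+ty^1$. Differentiating (5) gives

$$\partial_t\Gamma(\mu_t,z)=\mathbb E\big[A(\mu_t;z,y^t)(y^1-y^0)\big],$$

where

$$A(\mu;z,y)=(1-\eta)\,\mathrm{diag}\big(G_\Theta''(m_j)\big)-\Sigma+\eta W+\sum_iR_i,$$

$$\begin{aligned}\Sigma&=2\beta\sum_i\chi(s_i)\big[\nabla^2S(z_{[i]}+2y_{[i]})+\nabla^2S(2z_{[i]}+y_{[i]})\big],\\W&=\sum_i\chi(s_i)\big[w(z_{i+1},y_i)\,e_{i+1}e_i^\top+w(y_{i+1},z_i)\,e_ie_{i+1}^\top\big],\\R_i&=\chi'(s_i)\big[v_i(z)\nabla\varphi_i(y)^\top+\nabla\varphi_i(z)v_i(y)^\top\big]+\chi''(s_i)a_i\nabla\varphi_i(z)\nabla\varphi_i(y)^\top.\end{aligned}$$

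In $\Sigma$, each $3\times3$ block is placed on its window. It suffices to prove $\|A\|\le1$.

Let $J_0=\{j:m_j<2\}$. Let $J_1$ be the set of $j\notin J_0$ for which row $j$ or column $j$ of $W$ has two nonzero entries. We make three observations.

1. On $J_0$ we have $G_\Theta''(m_j)=0$. If $R_i\ne0$, then $s_i<2$. In that case $[i]\subset J_0$, and $\|R_i\|\le C\beta$ by (4).
2. The entries of $W$ lie in $[0,1]$. Its row and column sums are at most 2, and at most 1 outside $J_0\cup J_1$.
3. If $j\in J_1$, then $[j]$ is a window, and $\chi(s_j)=1$ because $s_j\ge m_j\ge2$. Two entries in row $j$ imply $w(z_j,y_{j-1})>0$ and $w(y_{j+1},z_j)>0$. Two entries in column $j$ imply the same with $y$ and $z$ exchanged. Lemma B.1 therefore gives $\Sigma\succeq\eta\,\mathrm{diag}(\mathbf 1_{J_1})$.

Let $\Lambda$ be diagonal, with entries $\frac12$ on $J_0$, $1-2\eta$ on $J_1$, and $1-\eta$ elsewhere. By observations 1 and 3, the symmetric matrix $A_0=(1-\eta)\,\mathrm{diag}(G_\Theta''(m_j))-\Sigma$ satisfies $A_0\preceq\Lambda$. For small $\beta$ we have $\|\Sigma\|\le\frac12$, so also $A_0\succeq-\Lambda$. Polarization gives $2u^\top A_0v\le u^\top\Lambda u+v^\top\Lambda v$.

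For $W$ we use $2|u_jv_k|\le u_j^2+v_k^2$. For $R_i$ we use $2|u^\top R_iv|\le\|R_i\|(\|u_{[i]}\|^2+\|v_{[i]}\|^2)$. Summing,

$$2u^\top Av\le\sum_j\ell_j(u_j^2+v_j^2),\qquad\ell_j=\begin{cases}\frac12+2\eta+C\beta,&j\in J_0,\\(1-2\eta)+2\eta,&j\in J_1,\\(1-\eta)+\eta,&\text{otherwise.}\end{cases}$$

For small $\beta$, every $\ell_j\le1$. $\square$

The $i$-th bracket in (5) has norm at most $C\beta\int\|y_{[i]}\|\,\mathrm d\mu$, and its $z$-derivative has norm at most $C\beta$. This follows from (4) and the fact that $\chi'(s_i)=0$ unless $s_i<2$. We now fix $\beta$ so small that Lemma B.2 holds, $\nabla_X^2\kappa$ is $\frac13$-Lipschitz in $Y$, and

$$\|\nabla_z\Gamma(\mu,z)\|\le\tfrac18,\qquad\|\Gamma(\mu,z)\|\le\Theta\sqrt n+\tfrac1{20}W_2(\mu,\delta_0).\tag{6}$$

This choice does not depend on $n$, $\gamma$ or $\Theta$.

**The profile.** Let $q=1-2\gamma$ and $C_0=\max\{12K,6/\eta\}$. Choose $\gamma_0\le\eta/6$ with $(1-3\gamma_0/\eta)^2\ge(1+\vartheta)^{-1}$. Set $\theta_1=\theta_2=\Theta$, and define the remaining coordinates by the linear equations

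$$\theta_j=q\big[(1-\eta)(\theta_j-3)+\eta(\theta_{j-1}-9K)\big],\qquad3\le j\le n.\tag{7}$$

If $\theta_{j-1}\ge12K/\gamma$, then

$$0\le\theta_{j-1}-\theta_j=\frac{2\gamma\theta_{j-1}+q\,(3(1-\eta)+9K\eta)}{2\gamma+q\eta}\le\frac{3\gamma}\eta\theta_{j-1}.$$

Since $1-3\gamma/\eta\ge e^{-C_0\gamma}$, induction gives $\Theta\ge\theta_j\ge\Theta e^{-C_0\gamma j}\ge12K/\gamma$. Within a window, the largest coordinate of $\theta$ is at most $1+\vartheta$ times the smallest. Hence $g(\theta_{[i]})\le0$.

**The functional.** Define

$$f(\mu)=\int\Big(q\frac{\delta\mathcal I(\delta_\theta)}{\delta\mu}(z)-\langle\theta,z\rangle\Big)\mathrm d\mu(z)-q\,\mathcal I(\mu).$$

Its drift is $D(\mu,z)=-\theta+q\Gamma(\delta_\theta,z)-q\Gamma(\mu,z)$.

Property (a) follows from Lemma B.2. The bounds (6) give the size bound in (b) and $\|\nabla_zD\|\le\frac14$. If $W_1(\mu,\delta_\theta)\le\frac14$, then every $s_i$ exceeds 2, for both $\mu$ and $\delta_\theta$. In that case

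$$\nabla_zD=q\sum_i\int\big[\nabla_X^2\kappa(z_{[i]},\theta_{[i]})-\nabla_X^2\kappa(z_{[i]},y_{[i]})\big]\mathrm d\mu(y),$$

whose norm is at most $\int\|y-\theta\|\,\mathrm d\mu=W_1(\mu,\delta_\theta)$. This proves (b).

For (c), let $(\mu,z)$ be $k$-silent. In $\Gamma(\mu,z)$, the terms with $j>k$ vanish because $|m_j|\le\frac16$. The terms with $i\ge k+2$ vanish because $s_i\le(1+\frac3{36})^{1/2}<\frac32$. The remaining terms depend on, and are supported in, the first $k+2$ coordinates.

In $\Gamma(\delta_\theta,z)$, consider $i\ge k+2$ and $X=z_{[i]}$, so that $\|X\|\le\frac13$. By subadditivity and $g(\theta_{[i]})\le0$, we have $g\le2$ at each of $X$, $2X$, $X+2\theta_{[i]}$ and $2X+\theta_{[i]}$. The penalty therefore contributes nothing. By (2), the $i$-th bracket in (5) equals $\eta(\theta_i-9K)e_{i+1}$. Also $G_\Theta'(\theta_j)=\theta_j-3$.

For $j\ge k+3$, the $j$-th coordinate of $q\Gamma(\delta_\theta,z)$ is thus the right side of (7), and $D_j(\mu,z)=0$. The other coordinates of $D$ depend only on the first $k+2$ coordinates of $\mu$ and $z$. The truncated pair is also $k$-silent, so (c) follows. $\square$

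### B.2 Embedding in High Dimension

For $R>0$, let $\psi(x)=\phi x$ with $\phi=(1+\|x\|^2/R^2)^{-1/2}$. The Jacobian $\nabla\psi$ is symmetric, with eigenvalues $\phi$ and $\phi^3$. Direct differentiation gives

$$\|\psi\|\le R,\qquad\|\nabla\psi\|\le1,\qquad\|I-\nabla\psi(x)\|\le\frac{3\|x\|^2}{2R^2},\qquad\|\nabla^2\langle v,\psi\rangle\|\le\frac{3\|v\|}R.$$

Let $U\in\mathbb R^{d\times n}$ have orthonormal columns $u_1,\dots,u_n$, let $\lambda>0$, and put $\xi(x)=U^\top\psi(x)/\lambda$. Given a functional $f$ on $\mathcal P_2(\mathbb R^n)$ with drift $D$, define

$$F_U(\mu)=\tfrac12\int\|x\|^2\mathrm d\mu+\lambda^2f(\xi_\#\mu).$$

Then

$$b_\mu(x)=x+\lambda\nabla\psi(x)\,U\,D(\xi_\#\mu,\xi(x)),\qquad\|\nabla b_\mu-I\|\le\|\nabla_zD\|+\frac{3\lambda\|D\|}R.\tag{8}$$

The map $\lambda\xi$ is 1-Lipschitz. So if $D$ is $q$-Lipschitz in its measure argument for $W_1$, then $b$ is $q$-Lipschitz for $W_1$, and hence for $W_2$.

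**Lemma B.3.** If $\lambda\|\theta\|\le\sqrt d$ and $X\sim\nu=\mathcal N(\lambda U\theta,I)$, then

$$\lambda W_1(\xi_\#\nu,\delta_\theta)\le\sqrt n+\frac{d^{3/2}}{R^2},\qquad\|(I-\nabla\psi(X))\lambda U\theta\|_{L^2}\le\frac{5d^{3/2}}{R^2}.$$

*Proof.* Write $U^\top\psi(X)-\lambda\theta=\phi\,(U^\top X-\lambda\theta)-(1-\phi)\lambda\theta$. The first bound follows from $1-\phi\le\|X\|^2/(2R^2)$ and $\mathbb E\|X\|^2\le2d$. The second follows from $\mathbb E\|X\|^4\le10d^2$. $\square$

**Lemma B.4.** Let $u$ be uniform on the unit sphere of a subspace of dimension $d'\ge d/2$. For every fixed probability measure $\mu$,

$$\mathbb P\Big(\int\langle u,\psi\rangle^2\mathrm d\mu>\frac{\lambda^2}{36}\Big)\le\sqrt2\exp\Big(-\frac{d\lambda^2}{288R^2}\Big).$$

*Proof.* For $\|v\|\le1$, the even moments of $\sqrt{d'}\langle u,v\rangle$ are at most those of a standard Gaussian. Hence $\mathbb E\exp(d'\langle u,v\rangle^2/4)\le\sqrt2$. Jensen's inequality gives $\mathbb E\exp(\frac{d'}{4R^2}\int\langle u,\psi\rangle^2\mathrm d\mu)\le\sqrt2$. Apply Markov's inequality. $\square$

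### B.3 Proof of Theorem 3.1

By scaling, take $\alpha=1-\gamma$. Apply Proposition 3.2 and the embedding with

$$n=\Big\lfloor\frac{\log d}{100C_0\gamma}\Big\rfloor,\qquad\lambda=d^{1/3},\qquad R=d^{3/4},\qquad q=1-2\gamma.$$

All estimates below hold for $d$ larger than an absolute constant. We have $\sqrt n\le d^{0.05}\sqrt{\log d}$ and $\Theta\le C_0d^{0.11}$. Thus $\lambda\|\theta\|\le\lambda\Theta\sqrt n\le\sqrt d$.

**Smoothness.** The Lipschitz constant of $b$ in $\mu$ is at most $q\le(1-\gamma)\alpha$. By (8), property (b) and $\|\xi\|\le R/\lambda$,

$$\|\nabla b_\mu-I\|\le\tfrac14+12d^{-1/4}+\tfrac3{20}\le\tfrac12 .$$

This gives (A1) with $L_2=2\alpha$, and the claim about every $\pi[\mu]$.

**The stationary distribution.** Let $\nu=\mathcal N(\lambda U\theta,I)$ and $\mathcal B=\{\mu:W_2(\mu,\nu)\le d^{1/5}\}$. For $\mu\in\mathcal B$, Lemma B.3 and property (a) give

$$W_1(\xi_\#\mu,\delta_\theta)\le2d^{-2/15},\qquad\lambda\|D(\xi_\#\mu,\cdot)\|\le\sqrt d+2d^{1/5}.\tag{9}$$

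By (8) and (b), $\|\nabla b_\mu-I\|\le2d^{-2/15}+6d^{-1/4}\le\gamma$. So $\pi[\mu]$ is $\alpha$-strongly log-concave. For $\mu,\mu'\in\mathcal B$, Lemma A.1 then gives

$$W_2(\pi[\mu],\pi[\mu'])\le\frac q\alpha W_2(\mu,\mu')\le(1-\gamma)W_2(\mu,\mu').$$

Moreover, $\nabla\log(\nu/\pi[\nu])=\lambda\nabla\psi\,U(D+\theta)+(I-\nabla\psi)\lambda U\theta$, with $D$ evaluated at $\xi_\#\nu$. By (a) and Lemmas A.1 and B.3,

$$W_2(\nu,\pi[\nu])\le(\sqrt n+6)/\alpha\le\gamma d^{1/5}.$$

Hence $\mu\mapsto\pi[\mu]$ is a contraction of the complete space $\mathcal B$ into itself. Its fixed point $\pi^*$ is $\alpha$-strongly log-concave. Lemma A.3 gives (A2).

By (9), $\|b_{\pi^*}(x)-\alpha x\|\le\gamma\|x\|+\sqrt d+2d^{1/5}$. Since $\gamma\le\frac1{10}$, the LSI gives $\mathsf{KL}(\mu^0\|\pi^*)\le(1.2)^2d/(2\alpha)\le d$. Thus $F_U$ belongs to the required class for every $U$.

**Two directions per round.** Take $c=1/(300C_0)$. The number $T$ of rounds then satisfies $2T<n$. Draw $U$ uniformly, independently of the seed. Consider a modified run in which round $t$ is answered by

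$$x+\lambda\nabla\psi(x)\,U\,p_{2t}D\big((p_{2t}\xi)_\#\mu,\ p_{2t}\xi(x)\big).$$

This answer uses only $u_1,\dots,u_{2t}$. In the modified run, the queries of round $t$ are therefore functions of the seed and $u_1,\dots,u_{2t-2}$. Conditionally on these, each later $u_j$ is uniform on the sphere of a subspace of dimension at least $d/2$. Likewise, the output $\hat x$ is a function of the seed and $u_1,\dots,u_{2T}$.

Apply Lemma B.4 to every queried measure, and to the Dirac masses at the queried points and at $\hat x$. Except with probability at most

$$n\big(2Te^{d^{1/7}}+1\big)\sqrt2\,e^{-d^{1/6}/288}\le0.05,$$

every pair $(\xi_\#\mu,\xi(x))$ in every round $t$ is $(2t-2)$-silent, and $|\xi_n(\hat x)|\le\frac16$. On this event, property (c) and induction on $t$ show that the modified and true runs coincide. Hence some fixed $U$ satisfies $\hat\mu(|\xi_n|\le\frac16)\ge0.95$.

On the other hand, $\theta_n\ge3$, (9) and Markov's inequality give $\pi^*(|\xi_n|\le1)\le0.05$. Thus $\mathsf{TV}(\hat\mu,\pi^*)\ge0.9$.

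**The loss.** Since $b$ is $q$-Lipschitz for $W_1$, integration along the segment from $\pi^*$ to $\mu$ gives

$$F_U(\mu)-F_U(\pi^*)-\int\frac{\delta F_U(\pi^*)}{\delta\mu}\,\mathrm d(\mu-\pi^*)\ge-\frac q2W_1^2(\mu,\pi^*).$$

Adding $\mathsf{KL}(\mu\|\pi^*)\ge\frac\alpha2W_1^2(\mu,\pi^*)$ yields $\mathcal L(\mu)-\mathcal L(\pi^*)\ge\frac\gamma2W_1^2(\mu,\pi^*)$. So $\pi^*$ is the unique minimizer. The 1-Lipschitz function $\lambda\min\{|\xi_n|,1\}$ shows that $W_1(\hat\mu,\pi^*)\ge\lambda/2$. The loss gap is therefore at least $\gamma d^{2/3}/8>1$. $\square$

### B.4 Proof of Theorem 3.4

Take $n=1$ and

$$\alpha=1-\frac\tau4,\qquad q=1+\frac\tau2,\qquad\theta=\frac{20}\tau,\qquad\lambda=\frac{\sqrt d}\theta,\qquad R=\frac{12\sqrt d}\tau.$$

Note that $q\le(1+\tau)\alpha$. The function $\ell(z)=z-2H(z)$ is 1-Lipschitz. It equals $z$ for $z\le2$ and $6-z$ for $z\ge4$. Since $q(\theta-8)>\theta$, there is a smooth $\Psi$ with $0\le\Psi''\le q$, $\Psi'=0$ on $(-\infty,7-\theta]$, and $\Psi'=\theta$ on $[-1,\infty)$. Let

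$$f(\mu)=\Psi\Big(\int\ell\,\mathrm d\mu\Big)-\theta\int z\,\mathrm d\mu,\qquad D(\mu,z)=\Psi'\Big(\int\ell\,\mathrm d\mu\Big)\ell'(z)-\theta .$$

Both $f$ and $F_U$ are linearly convex. The drift $D$ is $q$-Lipschitz for $W_1$, with $|D|\le2\theta$ and $|\partial_zD|\le C\theta$. By (8), condition (A1) holds with the stated constants. Furthermore, $D=0$ on 0-silent pairs, and $D(\mu,\cdot)=-\theta$ whenever $W_1(\mu,\delta_\theta)\le1$.

Let $\pi^*\propto\exp(-\|x\|^2/2+\sqrt d\,\langle u_1,\psi(x)\rangle)$. It is strongly log-concave with constant $1-3\sqrt d/R=\alpha$. For $\nu=\mathcal N(\sqrt d\,u_1,I)$, Lemmas A.1 and B.3 give $W_2(\nu,\pi^*)\le6d^{3/2}/R^2$. For large $\tau^4d$, it follows that

$$\lambda W_1(\xi_\#\pi^*,\delta_\theta)\le1+\tfrac7{144}\tau^2\sqrt d\le\lambda.$$

Hence $\pi^*$ is stationary, and Lemma A.3 gives (A2). The LSI and $\|b_{\pi^*}(x)-\alpha x\|\le\frac\tau4\|x\|+\sqrt d$ give (A3).

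Draw $u_1$ uniformly and run the algorithm with the answers $b_\mu(x)=x$. This run is independent of $u_1$. Here $d\lambda^2/R^2=\tau^4d/57600$. For suitable $c$ and $C$, Lemma B.4 and a union bound show that, with probability at least $0.95$, every pair $(\xi_\#\mu,\xi(x))$ is 0-silent and $|\xi(\hat x)|\le\frac16$. On this event the run agrees with the true one. Since $\pi^*(|\xi|\le\frac16)\le(\theta-\frac16)^{-1}<0.05$, some fixed $u_1$ gives $\mathsf{TV}(\hat\mu,\pi^*)\ge0.9$. $\square$

## C Missing Proofs in Section 4

Normalize $\alpha=1$, so that $L_1=1-\gamma$, and write $L=L_2\ge1$. For the analysis only, translate coordinates so that $\pi^*$ has mean zero. Then $\int\|x\|^2\mathrm d\pi^*\le d$ by Lemma A.1. Put $\Pi=(\pi^*)^{\otimes P}$ and $\mathbf b_*(\mathbf x)=(b_{\pi^*}(x^{(p)}))_{p\le P}$.

### C.1 The Particle Error

We first record a Taylor estimate. Let $\mu=(1-t)\varpi+t\mu'$ and $\nu=(1-t)\varpi+t\nu'$, where $\varpi,\mu',\nu'\in\mathcal P_2(\mathbb R^d)$. Then

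$$\Big|F(\nu)-F(\mu)-t\int\frac{\delta F(\mu)}{\delta\mu}\,\mathrm d(\nu'-\mu')\Big|\le t^{3/2}W_2^2(\mu',\nu').\tag{10}$$

Indeed, $\mu_s=\mu+s(\nu-\mu)$ satisfies $W_2(\mu_s,\mu)\le\sqrt t\,W_2(\mu',\nu')$. By (A1), $\frac{\delta F(\mu_s)}{\delta\mu}-\frac{\delta F(\mu)}{\delta\mu}$ is Lipschitz with at most this constant. Integrating it against $t(\nu'-\mu')$, and then over $s\in[0,1]$, gives (10).

**Lemma C.1.** Let $0<\zeta<1$. If $P$ exceeds a fixed polynomial in $d$, $L$ and $1/\zeta$, then every square-integrable random vector $\mathbf X\in(\mathbb R^d)^P$ satisfies

$$\|\mathbf b(\mathbf X)-\mathbf b_*(\mathbf X)\|_{L^2}\le(L_1+\zeta)\,W_2(\mathrm{Law}(\mathbf X),\Pi)+4\zeta\sqrt{dP}.$$

*Proof.* Let $\mathbf Y\sim\Pi$, $e(x)=b_{\rho_{\mathbf Y}}(x)-b_{\pi^*}(x)$ and $R_0=2\sqrt d/\zeta$.

*Bias.* For $t\in(0,1)$, write $\nu_x=(1-t)\nu+t\delta_x$. Pass from $\pi^*_x$ to $(\rho_{\mathbf Y})_x$ in $P$ steps, where step $p$ replaces $\frac{1-t}P\pi^*$ by $\frac{1-t}P\delta_{Y^{(p)}}$. At each step the linear term in (10) has mean zero, by independence. Since $\mathbb EW_2^2(\delta_{Y^{(p)}},\pi^*)\le2d$,

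$$\big|\mathbb EF((\rho_{\mathbf Y})_x)-F(\pi^*_x)\big|\le2d/\sqrt P\qquad\text{for every }x.$$

For a unit vector $v$ and $r>0$, (10) and (A1) give

$$\Big|\frac{F(\nu_{x+rv})-F(\nu_x)}{tr}-\langle b_\nu(x),v\rangle\Big|\le\sqrt t\,r+\frac{Lr}2+\sqrt t\,W_2(\nu,\delta_x).$$

Apply this with $\nu=\rho_{\mathbf Y}$ and with $\nu=\pi^*$. For $\|x\|\le R_0$, we obtain

$$\|\mathbb Ee(x)\|\le4Lr+2\sqrt{t(d+R_0^2)}+\frac{4d}{tr\sqrt P}\le\frac\zeta4,$$

on choosing $r=\zeta/(48L)$, $t=\zeta^2/(576(d+R_0^2))$ and $\sqrt P\ge48d/(tr\zeta)$.

*Fluctuation.* Each coordinate of $e(x)$ is $P^{-1/2}$-Lipschitz in $\mathbf Y$, and $e$ is $2L$-Lipschitz in $x$. Apply Lemma A.1 with $s=\zeta/(4\sqrt d)$ on a $\zeta/(4L)$-net of the ball of radius $R_0$. This gives $\sup_{\|x\|\le R_0}\|e(x)\|\le\zeta$ outside an event $E$ with

$$\mathbb P(E)\le2d\,(1+8LR_0/\zeta)^d\,e^{-P\zeta^2/(32d)}\le\frac{\zeta^2}{4d},$$

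provided $P$ is polynomially large.

*Points outside the ball.* Let $Z=(\|\mathbf Y\|/\sqrt P-\sqrt d)_+$. Lemma A.1 gives $\mathbb EZ^2\le1/P\le\zeta^2$. For all $x$ we have $\|e(x)\|\le W_2(\rho_{\mathbf Y},\pi^*)\le2\sqrt d+Z$, and outside the ball $2\sqrt d\le\zeta\|x\|$. Hence, simultaneously for all $x$,

$$\|e(x)\|\le\zeta\|x\|+\Xi,\qquad\Xi=\zeta+Z+2\sqrt d\,\mathbf 1_E,\qquad\|\Xi\|_{L^2}\le3\zeta .$$

*Coupling.* Couple $\mathbf X$ and $\mathbf Y$ optimally. Since $W_2(\rho_{\mathbf X},\rho_{\mathbf Y})\le\|\mathbf X-\mathbf Y\|/\sqrt P$,

$$\|\mathbf b(\mathbf X)-\mathbf b_*(\mathbf X)\|\le L_1\|\mathbf X-\mathbf Y\|+\zeta\|\mathbf X\|+\sqrt P\,\Xi .$$

Take $L^2$ norms and use $\|\mathbf X\|_{L^2}\le\|\mathbf X-\mathbf Y\|_{L^2}+\sqrt{dP}$. $\square$

### C.2 Proof of Theorem 4.1

Set $\zeta=\gamma\varepsilon/(10\sqrt d)$, take $P$ from Lemma C.1, and let

$$N=\Big\lceil\frac{20L}\gamma\log\frac{2d}{\varepsilon^2}\Big\rceil,\qquad J=N+\Big\lceil\log_2\frac{4L}\zeta\Big\rceil=O(N),\qquad M=\Big\lceil\frac{2L}{\zeta^2}\Big\rceil .$$

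By (A1), the map $\mathbf b$ is $2L$-Lipschitz.

**Picard error.** By (A3), $W_2((\mu^0)^{\otimes P},\Pi)\le\sqrt{2dP}$. Lemmas A.2 and C.1 then give $\|\mathbf b(\mathbf x_{\rm init})\|_{L^2}\le5L\sqrt{dP}$. Let $\mathcal E_n^j=\max_m\mathbb E\|\mathbf x^j_{n,m}-\mathbf x^{j-1}_{n,m}\|^2$, with $\mathcal E^j_{-1}=0$.

The first iterate has constant drift, so

$$\mathcal E_n^1\le25(n+1)^2h^2L^2dP+2(n+1)h\,dP\le4^ndP.$$

For $j\ge2$, subtracting consecutive iterates in (1) gives $\mathcal E_n^j\le2\mathcal E_{n-1}^j+8L^2h^2\mathcal E_n^{j-1}$, where $8L^2h^2=\frac1{50}$. Induction yields $\mathcal E_n^j\le4^{n-j+1}dP$. In particular, $\mathcal E^J_n\le\zeta^2dP/(16L^2)$ for all $n<N$.

**Discretization error.** For $t=t_{n,m}+s$ with $0\le s\le h/M$, write $\mathbf x'=\mathbf x^{J-1}_{n,m}$ and interpolate by

$$\mathbf x_t=\mathbf x^J_{n,m}-s\,\mathbf b(\mathbf x')+\sqrt2\,(B_t-B_{t_{n,m}}).$$

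The Brownian increment is independent of $(\mathbf x^J_{n,m},\mathbf x')$. Let $\mu_t=\mathrm{Law}(\mathbf x_t)$, $I_t=\mathsf{FI}(\mu_t\|\Pi)$ and $\Delta_t=\|\mathbf b(\mathbf x_t)-\mathbf b(\mathbf x')\|_{L^2}$. Lemmas A.1 and C.1 give

$$\|\mathbf b(\mathbf x_t)-\mathbf b_*(\mathbf x_t)\|_{L^2}\le(1-\gamma+\zeta)\sqrt{I_t}+4\zeta\sqrt{dP}.\tag{11}$$

Together with Lemma A.2, this implies $\|\mathbf b(\mathbf x')\|_{L^2}\le\Delta_t+2\sqrt{I_t}+2\sqrt{LdP}$. Therefore

$$\Delta_t\le2L\Big(\frac{\zeta\sqrt{dP}}{4L}+s\big(\Delta_t+2\sqrt{I_t}+2\sqrt{LdP}\big)+\sqrt{2s\,dP}\Big).$$

Since $s\le\zeta^2/(32L^2)$, rearranging gives $\Delta_t\le\zeta\sqrt{I_t}+3\zeta\sqrt{dP}$.

**Entropy decay.** Combine this bound with (11), Lemma A.2 and the Cauchy–Schwarz inequality. Then use $\zeta\le\gamma/10$ and the LSI for $\Pi$:

$$\begin{aligned}\partial_t\mathsf{KL}(\mu_t\|\Pi)&\le-(\gamma-2\zeta)I_t+7\zeta\sqrt{dP\,I_t}\\&\le-\frac\gamma2I_t+\frac{49\zeta^2dP}\gamma\\&\le-\gamma\,\mathsf{KL}(\mu_t\|\Pi)+\frac{49\zeta^2dP}\gamma.\end{aligned}$$

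By Grönwall's inequality, $\mathsf{KL}(\mu_{Nh}\|\Pi)\le P\,(de^{-\gamma Nh}+0.49\,\varepsilon^2)\le P\varepsilon^2$. The particles are exchangeable, and relative entropy with respect to a product measure is superadditive. Hence the first marginal satisfies $\mathsf{KL}(\hat\mu\|\pi^*)\le\varepsilon^2$. $\square$

### C.3 Proof of Corollary 4.2

In the stated range, $\log(d/\varepsilon^2)=\Theta_a(\log d)$, and the algorithm of Theorem 4.1 has width at most $d^{C(a)}$. This gives the upper bound.

By Pinsker's inequality, KL error at most 1 implies TV error below $0.71$. For $\gamma\le\gamma_0$, the lower bound is therefore Theorem 3.1.

For $\gamma>\gamma_0$, it suffices to show $\Omega(\log d)$. We use the following result [Dog26, Theorem 1.4 and Corollary 4.5]. For potentials with $I\preceq\nabla^2V\preceq2I$ and $\nabla V(0)=0$, sampling from $e^{-V}$ to TV error $0.99$ with $\exp(d^{1/7})$ gradient queries per round requires $\Omega(\log d)$ rounds. For such $V$, the linear functional $F(\mu)=\int V\mathrm d\mu$ has oracle $b_\mu=\nabla V$. It lies in $\mathcal F_d(1,0,2)$, because $\|\nabla V(x)-x\|\le\|x\|$ and the LSI give $\mathsf{KL}(\mu^0\|\pi^*)\le d/2$. $\square$
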